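# Byzantine-Robust Decentralized Stochastic Optimization with Stale Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation (TV) norm-penalized subgradient method of Peng, Li and Ling tolerates neighbors that lie. We ask whether it tolerates neighbors that are truthful but late. It does not, even with diminishing step sizes and no Byzantine agent. With bounded delays, the possible limits are, up to boundary cases, all the points at which no single agent can decrease the penalized cost. Delaying authentic messages can therefore do as much harm as forging all of them. For delays of at most $\tau$ rounds, penalty $\lambda$ and Gaussian gradient noise of level $\sigma$, we prove matching bounds of order $\lambda^2\min\{1,\lambda^2\tau/\sigma^2\}$ on the worst limiting squared error, on every fixed network. We then repair the method by keeping a ledger of signs on each edge. The repaired method has no new parameter, and it recovers the synchronous error floor under arbitrary delays that grow sublinearly in time.

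**Keywords:** Decentralized stochastic optimization, Byzantine attacks, total variation, communication delays

## 1. Introduction

In decentralized stochastic optimization, agents learn a common model by combining local stochastic gradients with messages from their neighbors. Some neighbors may be Byzantine and send arbitrary values. The method of [1] limits their influence by using only the sign of the difference between the local model and each received model. It is a stochastic subgradient method for a TV norm-penalized problem, and the penalty is exact once its parameter $\lambda$ is large enough.

This penalty was used for robust consensus in [2], for optimization from relative signs in [3], and for server-based learning in [4]. On a static network, the method of [1] has a limiting squared error of order $\lambda^2p\sum_i|\mathcal B_i|^2$. Here $p$ is the dimension and $\mathcal B_i$ is the set of Byzantine neighbors of agent $i$. The work of [5] reaches this floor at a linear rate and shows that it is optimal in order for a class of TV-based methods. These guarantees, like those for clipping rules [6, 7], concern synchronous rounds. Asynchrony is allowed in [8], on a complete network where every agent waits for a quorum of messages from the current round.

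An agent that cannot wait will reuse the last message it received. Classical results suggest that this is harmless. With diminishing step sizes, bounded delays do not affect the limit for smooth costs [9], or for subgradient methods in which each subgradient is evaluated at a single past point [10]. Neither result applies here, because the two ends of an edge evaluate a discontinuous function at different points.

A related issue appears in [1] itself. Its bound for time-varying networks contains a term of order $\lambda^2p\sum_i|\mathcal R_i|^2$, where $\mathcal R_i$ is the set of *regular* neighbors. The authors attribute this term to loose estimates. Can regular neighbors ever do this much harm?

Three earlier ideas are relevant to the answer. Coordinate descent can stall at non-optimal points of a TV-penalized cost [11]. We show that delays can actively move the iterates to such points, even away from the optimum. Vanishing measurement errors can create new solutions of a discontinuous differential equation [12]. Those errors are chosen freely, whereas a delay can only select a past iterate. Finally, running sums protect linear averaging against packet losses [13]. Our ledgers are running sums settled at a limited rate, so that Byzantine agents cannot exploit them.

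To our knowledge, the limits of this method under delays have not been studied. This paper formulates the delayed method and its repair (Section 2). We characterize the possible limits, determine the worst error as a function of the delay, and prove that the repair removes this error (Section 3). Two examples show that a term of order $\lambda^2p\sum_i|\mathcal R_i|^2$ really occurs when messages are stale (Section 4).

## 2. Problem Statement and Algorithm Development

### 2.1. Sign Method with Stale Messages

Let $\mathcal R$ be a set of $n\ge2$ regular agents, joined by a set $\mathcal E_R$ of undirected edges. Agent $i$ has a cost $f_i:\mathbb R^p\to\mathbb R$, regular neighbors $\mathcal R_i$ and Byzantine neighbors $\mathcal B_i$. Put $d_i=|\mathcal R_i|$.

**Assumption 1 (Network Connectivity).** The graph $(\mathcal R,\mathcal E_R)$ is connected.

The goal is to find $\tilde x^*=\arg\min\sum_i f_i(\tilde x)$. Stack the local models in $x=[x_i]$, write $f(x)=\sum_i f_i(x_i)$, and let $A$ be the node-edge incidence matrix, acting blockwise. The penalized problem is
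$$x^*=\arg\min_x\ f(x)+\lambda\sum_{(i,j)\in\mathcal E_R}\|x_i-x_j\|_1. \tag{1}$$
By Theorem 1 of [1], for strongly convex costs we have $x^*=[\tilde x^*]$ whenever
$$\lambda\ge\lambda_0:=\frac{\sqrt n}{\tilde\sigma_{\min}(A)}\max_i\|\nabla f_i(\tilde x^*)\|_\infty,$$
where $\tilde\sigma_{\min}$ is the smallest nonzero singular value.

Both algorithms in this paper have the form
$$x_i^{k+1}=x_i^k-\alpha_k\Big(\nabla f_i(x_i^k)+\xi_i^k+\lambda\sum_{j\in\mathcal R_i\cup\mathcal B_i}s_{ij}^k\Big), \tag{2}$$
where $\xi_i^k$ is the gradient noise. At time $k$, agent $i$ holds the message that $j$ produced at time $t_{ij}(k)\in\{0,\dots,k\}$. Its *delay* is $k-t_{ij}(k)$.

A *scheduler* chooses these times as functions of the history up to $x^k$. It cannot alter a message. Byzantine messages are arbitrary functions of the same history. All schedulers that we construct deliver messages in order, so discarding out-of-order messages does not defeat them.

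> **Algorithm 1 (Sign method).** At each time $k$, agent $i$ sends $x_i^k$ to its neighbors and applies (2) with $s_{ij}^k=\operatorname{sign}\big(x_i^k-x_j^{t_{ij}(k)}\big)$.

The sign acts element-wise, with $\operatorname{sign}(0)=0$. Without delays, this is the method of [1].

### 2.2. Sign Method with Ledgers

With fresh messages, $s_{ij}^k=-s_{ji}^k$. With stale messages, each of two neighbors can see the other above itself, and then both move up. A smaller step size does not make this rare, because the gaps between neighbors shrink with the step size.

We restore the cancellation over time. Agent $i$ keeps the integer vector $S_{ij}^k=\sum_{t<k}s_{ij}^t$ for each neighbor $j$. On each edge, the agent with the smaller index compares the models, and the other agent balances the two ledgers.

> **Algorithm 2 (Sign method with ledgers).** At each time $k$, agent $i$ sends $x_i^k$ to its neighbors $j<i$ and $S_{ij}^k$ to its neighbors $j>i$. It applies (2) with
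> $$s_{ij}^k=\begin{cases}\operatorname{sign}\big(x_i^k-x_j^{t_{ij}(k)}\big),&i<j,\\[2pt] -\operatorname{sign}\big(S_{ij}^k+S_{ji}^{t_{ij}(k)}\big),&i>j.\end{cases}$$

Each message is still one vector of length $p$. A Byzantine neighbor still contributes only a vector in $[-1,1]^p$, whatever it sends. No agent waits, and no bound on the delays needs to be known.

## 3. Performance Analysis

**Assumption 2 (Strong Convexity and Smoothness).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 3 (Bounded Variance).** Given the history up to $x^k$, the noise $\xi^k=[\xi_i^k]$ has mean zero and second moment at most $\delta^2$.

Assumptions 1–3 hold throughout. The step sizes have the form used in [1], namely $\alpha_k=\min\{\underline\alpha,\overline\alpha/(k+1)\}$, with $\underline\alpha L<1$ and $\overline\alpha\mu>1$. Two theorems also use the following.

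**Assumption 4 (Gaussian Noise).** The vectors $\xi^k$ are independent and distributed as $N(0,\sigma^2I)$, with $\sigma>0$.

### 3.1. Performance Analysis without Ledgers

In this subsection, the agents run Algorithm 1 and **no agent is Byzantine**.

Call $x$ an *equilibrium* if no agent can decrease the cost in (1) by changing only its own model. For a coordinate $\ell$, define
$$\phi_{i\ell}(x)=\partial_\ell f_i(x_i)+\lambda\sum_{j\in\mathcal R_i}\operatorname{sign}(x_{i\ell}-x_{j\ell}),\qquad n_{i\ell}(x)=\big|\{j\in\mathcal R_i:x_{j\ell}=x_{i\ell}\}\big|.$$
Then $x$ is an equilibrium if and only if
$$|\phi_{i\ell}(x)|\le\lambda n_{i\ell}(x)\quad\text{for all }i,\ell. \tag{3}$$
An equilibrium is *strict* if (3) is strict whenever $n_{i\ell}(x)>0$. In particular, a consensual point $[\tilde x]$ is a strict equilibrium exactly when $\tilde x$ belongs to
$$\Omega=\{\tilde x:\ \|\nabla f_i(\tilde x)\|_\infty<\lambda d_i\ \text{ for all }i\}.$$
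If $\lambda>\lambda_0$, the optimality condition of (1) at a slightly smaller penalty shows that $\tilde x^*\in\Omega$.

The first two theorems characterize the possible limits.

**Theorem 1.** *Suppose that $t_{ij}(k)\to\infty$ for all neighbors $i,j$. Almost surely, if $x^k$ converges, then its limit is an equilibrium.*

**Theorem 2.** *Suppose that Assumption 4 holds. In each case below, from any initial point, some scheduler with uniformly bounded delays achieves the stated outcome.*

1. *If $x^\circ$ is a strict equilibrium, then $x^k\to x^\circ$ with positive probability.*
2. *If $\lambda>\lambda_0$ and $\tilde x$ lies in the connected component of $\Omega$ containing $\tilde x^*$, then $x^k\to[\tilde x]$ almost surely.*
3. *If the costs are separable across coordinates, $x^\circ$ is any equilibrium and $r>0$, then $\limsup_k\|x^k-x^\circ\|_\infty\le r$ almost surely.*

The set $\Omega$ is connected when the costs are quadratic, separable or identical. In these cases it is convex, a box, or a homeomorphic image of a cube, respectively.

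To interpret Theorem 2, suppose that every message in the network were forged. Even then, a consensual limit would have to satisfy $\|\nabla f_i(\tilde x)\|_\infty\le\lambda d_i$ for all $i$. Thus, apart from cases of equality, **delays alone produce every consensual limit that forging all messages could produce**. The agents still reach agreement, so monitoring their disagreement does not reveal the error.

The delay bound in Theorem 2 depends on the instance and the target, and our proof makes it very large. The next theorem covers every delay bound, including one round.

**Theorem 3.** *Suppose that Assumption 4 holds, $\lambda\ge2\lambda_0$, and $\sigma\ge\nu\lambda$ for some $\nu>0$. For an integer $\tau\ge1$, put*
$$\Delta_\tau=\frac{\lambda^2}{\mu^2}\min\Big\{1,\frac{\lambda^2\tau}{\sigma^2}\Big\}.$$
*There are $c,C>0$, depending only on the network, $p$, $L/\mu$ and $\nu$, with the following properties. Under every scheduler with delays at most $\tau$,*
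$$\limsup_k\|x^k-[\tilde x^*]\|^2\le C\Delta_\tau\quad\text{almost surely}.$$
*Under some such scheduler, from any initial point,*
$$\limsup_k\|x^k-[\tilde x^*]\|^2\ge c\Delta_\tau\quad\text{almost surely}.$$

One round of delay therefore suffices to prevent convergence to the optimum, on every network and for all costs. The squared error grows linearly in $\tau$ until $\tau$ is of order $\sigma^2/\lambda^2$. Gradient noise protects the method, because it spreads the models apart and makes incorrect signs rare.

When the noise is small or absent, short delays cause an explicit error.

**Theorem 4.** *Let $p=1$ and $|\xi_i^k|\le\bar\xi$. Suppose that a number $b$ satisfies $b<x_i^0$ and*
$$f_i'(b)+\bar\xi<\frac{\tau-1}{\tau+1}\lambda d_i\quad\text{for all }i.$$
*Let the scheduler deliver each agent's latest iterate exceeding $b$. If $\underline\alpha$ is small enough, then all delays are at most $\tau$, and $\liminf_kx_i^k\ge b$ for every $i$.*

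Without noise, two rounds of delay thus hold the agents back as strongly as if one third of all neighbors were Byzantine.

### 3.2. Performance Analysis with Ledgers

We now allow Byzantine agents and a scheduler together. Assumption 4 is not needed.

**Theorem 5.** *Let the delays at time $k$ be at most $\tau_k$, where $\tau_k\le k$ is a deterministic nondecreasing sequence of integers. For every $\lambda>0$, every scheduler and every Byzantine attack, Algorithm 2 satisfies*
$$\mathbb E\|x^k-x^*\|^2\le\frac{\lambda^2p}{\mu^2}\sum_{i\in\mathcal R}|\mathcal B_i|^2+C\,\frac{\tau_k+1}{k+1}. \tag{4}$$
*The constant $C$ does not depend on $k$, the delays or the attack. If $\lambda\ge\lambda_0$, then $x^*=[\tilde x^*]$ in (4).*

Bounded delays preserve the $O(1/k)$ rate of [1]. All delays with $\tau_k=o(k)$ preserve the floor that [1, 5] obtain for synchronous static networks.

**Remark 1 (Time-varying networks).** Suppose that each direction of each edge in $\mathcal E_R$ is active with a positive limiting frequency, independently of the gradient noise. The two directions need never be active together. Let the receivers keep their last messages, and condition on the activation sequence.

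The number of activations up to time $k$ equals the number up to time $t_{ij}(k)$, so $t_{ij}(k)/k\to1$. Hence Theorem 5 applies with $\tau_k=o(k)$. In contrast to Theorems 4–6 of [1], the bound has no term in $|\mathcal R_i|^2$, and the required penalty does not grow as the frequencies decrease.

**Remark 2 (Linear delays).** For Algorithm 2, $\tau_k=o(k)$ cannot be replaced by $\tau_k\le\gamma k$, for any $\gamma>0$. Take two regular agents, with $p=1$ and $0<|f_2'(\tilde x^*)|<\lambda$. Freeze the messages on infinitely many disjoint intervals $[k,(1+\gamma)k]$.

On each interval, $s_{21}$ is constant until it becomes zero, and it then stays zero. If $x^k$ converged to $x^*$, agent 2 would move by a non-vanishing amount on the longer of these two pieces, a contradiction.

## 4. Examples

We give two closed-form examples in place of numerical experiments. In both, the network is $d$-regular and $f_i(\tilde x)=\frac\mu2\|\tilde x\|^2$. Hence $\tilde x^*=0$ and $\lambda_0=0$, and every agent would find the optimum on its own.

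**Adversarial Delays.** Here $\Omega=(-\lambda d/\mu,\lambda d/\mu)^p$. By Theorem 2, bounded delays can make the squared error of Algorithm 1 converge to any value below
$$\frac{\lambda^2p}{\mu^2}\sum_{i\in\mathcal R}|\mathcal R_i|^2.$$
This is exactly the floor in (4), with every regular neighbor counted as Byzantine. Under any bounded delays, the mean squared error of Algorithm 2 is $O(1/k)$.

**Communicating Every Other Round.** A bias can also arise without an adversary. Use exact gradients and a common initial model, so that all agents always hold the same model $y^k$. Exchange models at even times and reuse them at odd times. For even $k$, Algorithm 1 gives $y^{k+1}=(1-\mu\alpha_k)y^k$ and
$$y^{k+2}=(1-\mu\alpha_{k+1})(1-\mu\alpha_k)y^k+\alpha_{k+1}\lambda d\operatorname{sign}(y^k).$$
Thus $y^k\to\frac{\lambda d}{2\mu}\operatorname{sign}(y^0)$. The optimum repels every nonzero coordinate, however close to zero it starts.

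## 5. Conclusion

The TV-penalized method relies on the cancellation of the two signs on each regular edge. Stale messages break this cancellation and enlarge the set of possible limits from one minimizer to all strict equilibria. Enforcing the cancellation over time recovers the synchronous guarantee.

Several questions remain open. We have not treated non-strict equilibria of nonseparable costs, or found the sharp dependence of Theorem 3 on the network and the dimension. We have also not determined the bias under independent gradient noise when the delays are chosen without seeing the iterates.

## Appendix A. Preliminaries and Proof of Theorem 1

Write $e^k=x^k-x^*$, and let $\mathbb E_k$ denote expectation given the history up to $x^k$. The optimality condition of (1) is
$$\nabla f(x^*)+\lambda As^*=0,\qquad s^*\in\partial\|\cdot\|_1(A^\top x^*). \tag{5}$$

The map $x\mapsto x-\alpha_k\nabla f(x)$ is $(1-\mu\alpha_k)$-Lipschitz, and all signs are bounded. Hence both algorithms satisfy $\mathbb E_k\|e^{k+1}\|^2\le(1-\mu\alpha_k)\|e^k\|^2+C\alpha_k$. It follows that
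$$\mathbb E\|e^k\|^2\le C,\qquad \mathbb E\|x^{k+1}-x^k\|^2\le C\alpha_k^2. \tag{6}$$

**Lemma 1.** *Let $a_m\downarrow0$ with $\sum_m a_m=\infty$. Let $V_m\ge0$ satisfy $V_{m+1}\le V_m+a_mh_m+\varepsilon_m$. Suppose that $h_m\le H$ always, where $H\ge0$, and that $h_m\le-\eta<0$ whenever $V_m>v$. Then*
$$V_m\le\max\{V_0,v+Ha_0\}+\max_{l\le m}\sum_{t=l}^{m-1}\varepsilon_t.$$
*If $\sum_m\varepsilon_m$ converges, then $\limsup_m V_m\le v$.*

**Proof.** Sum the recursion from the last index before $m$ at which $V\le v$, or from $0$ if there is none. This proves the first claim. If $\sum_m\varepsilon_m$ converges, then $V_m\le v$ infinitely often, since otherwise $V_m\to-\infty$. Apply the first claim starting from such indices. ∎

Consider Algorithm 1 without Byzantine agents. Let $q^k$ stack the sums of signs that the agents use, minus the sums they would use with fresh messages. Strong convexity of (1) gives
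$$\|e^{k+1}\|^2\le\|e^k\|^2+2\alpha_k\big(-\mu\|e^k\|^2+\lambda\|q^k\|\,\|e^k\|\big)+\varepsilon_k, \tag{7}$$
where $\varepsilon_k=-2\alpha_k\langle\xi^k,e^k\rangle+\|x^{k+1}-x^k\|^2$.

By (6) and martingale convergence, $\sum_k\varepsilon_k$ converges almost surely. Since $\|q^k\|^2\le4p\sum_i d_i^2$, Lemma 1 yields
$$\limsup_k\|e^k\|\le\frac{2\lambda}{\mu}\Big(p\sum_i d_i^2\Big)^{1/2}\quad\text{almost surely}. \tag{8}$$
With fresh messages $q^k=0$, and the same argument gives $x^k\to x^*$ almost surely.

**Proof of Theorem 1.** The series $\sum_k\alpha_k\xi^k$ converges almost surely. On this event, suppose that $x^k\to x$ and $\phi_{i\ell}(x)>\lambda n_{i\ell}(x)$.

The delivered messages also converge to $x$. Eventually, the signs from neighbors with $x_{j\ell}\ne x_{i\ell}$ equal their values at $x$, and each other sign is at least $-1$. The direction in (2), with the noise removed, is then bounded below by a positive constant in coordinate $(i,\ell)$. This forces $x_{i\ell}^k\to-\infty$, a contradiction. The case $\phi_{i\ell}(x)<-\lambda n_{i\ell}(x)$ is symmetric. ∎

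## Appendix B. Proof of Theorem 2

Fix a point $x^\circ$, a radius $R>0$ and a nonempty set $\mathcal C$ of pairs $(i,\ell)$. Define
$$\mathcal K=\{x:\|x-x^\circ\|_\infty\le R\},\qquad D(x)=\max_{(i,\ell)\in\mathcal C}|x_{i\ell}-x^\circ_{i\ell}|,$$
$$h_{i\ell}(x,z)=\partial_\ell f_i(x_i)+\lambda\sum_{j\in\mathcal R_i}\operatorname{sign}(x_{i\ell}-z_{j\ell}).$$

**Lemma 2.** *Let $r\ge0$ and $\epsilon>0$. Suppose that for all $x,z\in\mathcal K$ and $(i,\ell)\in\mathcal C$,*
$$|x_{i\ell}-x^\circ_{i\ell}|>\max\{D(z),r\}\quad\Longrightarrow\quad\operatorname{sign}(x_{i\ell}-x^\circ_{i\ell})\,h_{i\ell}(x,z)\ge\epsilon. \tag{9}$$
*Then there is $\tau$ with the following property. For each $\eta>0$, all sufficiently large $K$ and every $x^K\in\mathcal K$, a scheduler started at time $K$, with delays at most $\tau$, ensures that:*

*(a) with probability at least $1-\eta$, we have $D(x^k)\le\max\{D(x^K),r\}+\eta$ up to and including the first exit from $\mathcal K$;*

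*(b) almost surely, either the iterates leave $\mathcal K$, or $\limsup_k D(x^k)\le r$.*

**Proof.** For the analysis, replace $h_{i\ell}$ by $\epsilon\operatorname{sign}(x_{i\ell}-x^\circ_{i\ell})$ from the first exit onward. Then $h$ is uniformly bounded and (9) holds at all times.

Divide time into phases starting at $k_m=K+mT$, where $T\ge16$ is chosen below. Put $a_m=\alpha_{k_m}$, and take $K$ so large that $a_{m+1}\ge a_m/2$. Constants in this proof do not depend on $T$, $K$ or $m$.

Throughout phase $m$, the scheduler delivers the components of a single past iterate $z^m$. It also keeps a level $\rho_m$ satisfying
$$\rho_m\ge r+2a_m,\qquad D(z^m)\le\rho_m,\qquad D(x^{k_m})\le\rho_m+a_m\sqrt T. \tag{10}$$
Initially, $z^0=x^K$ and $\rho_0=\max\{D(x^K),r+2a_0\}$.

**Step 1.** We bound the excursions beyond the level. Put $\vartheta=\epsilon/(2\sigma^2)$ and
$$\Psi(x)=\sum_{(i,\ell)\in\mathcal C}\ \sum_{\varsigma=\pm1}\exp\Big(\vartheta\,\frac{\varsigma(x_{i\ell}-x^\circ_{i\ell})-\rho_m}{a_m}\Big).$$
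Consider a term with a positive exponent. By (9), in one step its fraction has drift at most $-\epsilon/2$ and Gaussian noise of variance at most $\sigma^2$. Its expectation is therefore multiplied by at most $\gamma=e^{-\epsilon^2/(8\sigma^2)}<1$. Every other term has bounded expectation after one step. Thus, during the phase,
$$\mathbb E_k\Psi(x^{k+1})\le\gamma\Psi(x^k)+C_1. \tag{11}$$

**Step 2.** We show that the iterate is very likely to visit $\mathcal T=\{x:D(x)\le\rho_m-a_m\}$. We use the weighting device of [14].

Let $M=2C_1/(1-\gamma)$. If $\Psi(x^k)\le M$, then $D(x^k)\le\rho_m+Ca_m$. In the coordinates $\mathcal C$, the set $\mathcal T$ then contains a cube of side $a_m$ within distance $Ca_m$ of $x^k$. Hence $x^{k+1}\in\mathcal T$ with conditional probability at least a constant $q>0$.

With $B=2C_1/q$, inequality (11) gives
$$\mathbb E_k\big[(\Psi(x^{k+1})+B)\mathbf 1\{x^{k+1}\notin\mathcal T\}\big]\le\begin{cases}\gamma\Psi(x^k)+(1-q/2)B,&\Psi(x^k)\le M,\\[2pt] \frac{1+\gamma}{2}\Psi(x^k)+B,&\Psi(x^k)>M.\end{cases}$$
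Both expressions are at most $\gamma'(\Psi(x^k)+B)$ for a constant $\gamma'<1$. By (10), $\Psi(x^{k_m})\le Ce^{\vartheta\sqrt T}$. The probability that all of $x^{k_m+1},\dots,x^{k_{m+1}}$ miss $\mathcal T$ is therefore at most $Ce^{\vartheta\sqrt T}(\gamma')^T$.

Call the phase *successful* if one of these iterates lies in $\mathcal T$ and $D(x^{k_{m+1}})\le\rho_m+a_m\sqrt T/4$. Iterating (11) gives $\mathbb E_{k_m}\Psi(x^{k_{m+1}})\le C$. By Markov's inequality, the total conditional probability of failure is at most $\beta=Ce^{-\vartheta\sqrt T/4}$.

**Step 3.** After a success, let $z^{m+1}$ be one of the iterates in $\mathcal T$, and put $\rho_{m+1}=\max\{\rho_m-a_m,r+2a_m\}$. After a failure, put $z^{m+1}=x^{k_{m+1}}$ and $\rho_{m+1}=\max\{\rho_m,D(x^{k_{m+1}})\}$. Both choices preserve (10), and all delays are at most $\tau=2T$.

The increment $\rho_{m+1}-\rho_m$ and the largest displacement within the phase both have conditional $L^2$ norm at most $CTa_m$. By Cauchy–Schwarz, failures contribute at most $CT\sqrt\beta\,a_m$ to the mean increment.

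Fix $T$ so large that $\beta+CT\sqrt\beta\le1/2$. The conditional mean increment is then at most $a_m/2$ always, and at most $-a_m/2$ when $\rho_m\ge r+3a_m$.

The martingale part of $\rho_m$ has total variance at most $CT^2\sum_m a_m^2$. This is finite and tends to zero as $K\to\infty$. The same bound holds for the expected sum of the squared largest displacements. Doob's inequality, Lemma 1 with $v=r+3a_0$, and (10) now prove (a). Applying Lemma 1 from a late phase, with any $v>r$, proves (b). ∎

**Proof of part 1.** Let $\mathcal C=\{(i,\ell):n_{i\ell}(x^\circ)>0\}$. If this set is empty, then $x^\circ=x^*$ and fresh messages suffice. Otherwise, choose $R$ so small that $\operatorname{sign}(x_{i\ell}-z_{j\ell})$ is constant over $x,z\in\mathcal K$ whenever $x^\circ_{i\ell}\ne x^\circ_{j\ell}$.

Let $(i,\ell)\in\mathcal C$ and $x_{i\ell}-x^\circ_{i\ell}>D(z)$. Every neighbor $j$ tied with $i$ at $x^\circ$ has $(j,\ell)\in\mathcal C$, and so contributes $+1$. Hence
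$$h_{i\ell}(x,z)\ge\phi_{i\ell}(x^\circ)+\lambda n_{i\ell}(x^\circ)-L\sqrt p\,R.$$
The opposite side is symmetric. By strictness, (9) holds with $r=0$ when $R$ is small.

Write $x^k-x^\circ=u^k+w^k$, with $u^k$ supported on $\mathcal C$ and $w^k$ on its complement. On the complement, $\phi_{i\ell}(x^\circ)=0$, so $h$ agrees there with $\nabla f(x)-\nabla f(x^\circ)$ inside $\mathcal K$. Also,
$$\langle w^k,\nabla f(x^k)-\nabla f(x^\circ)\rangle\ge\mu\|w^k\|^2-L\|w^k\|\,\|u^k\|.$$
Until the first exit from $\mathcal K$, we therefore have
$$\|w^{k+1}\|^2\le\|w^k\|^2+\alpha_k\Big(-\mu\|w^k\|^2+\frac{L^2}{\mu}\|u^k\|^2\Big)+\varepsilon_k, \tag{12}$$
where $\varepsilon_k=-2\alpha_k\langle\xi^k,w^k\rangle+\|w^{k+1}-w^k\|^2$. The stopped series $\sum_{k\ge K}\varepsilon_k$ converges almost surely. Its partial sums tend uniformly to zero in probability as $K\to\infty$.

Suppose that $\|x^K-x^\circ\|\le\eta$, with $K$ large. With probability at least $1-2\eta$, Lemma 2(a) and Lemma 1 applied to (12) give $\|x^k-x^\circ\|\le C\eta$ up to and including the first exit. For small $\eta$, this rules out an exit.

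Then $u^k\to0$ by Lemma 2(b), and $w^k\to0$ by (12) and Lemma 1. Finally, the event $\|x^K-x^\circ\|\le\eta$ has positive probability, because the noise is Gaussian.

**Proof of part 2.** Join $\tilde x^*$ to $\tilde x$ by a path in the open set $\Omega$, and let $\mathcal C$ contain all pairs. By compactness, (9) holds at every consensual point of the path, with $r=0$ and common values of $R$ and $\epsilon$. Choose finitely many successive targets along the path, at most $R/4$ apart in $\ell_\infty$, ending at $[\tilde x]$.

Deliver fresh messages until the time is large and $\|x^k-x^*\|_\infty\le R/4$. This occurs almost surely. Apply Lemma 2 to the targets in turn, moving on when the iterate comes within $R/4$ of the current target. Keep the last target forever. If the iterate leaves the current set $\mathcal K$, start again with fresh messages.

By Lemma 2(a) with small $\eta$, each attempt has conditional probability at least $1/2$ of having no exit. Almost surely, some attempt has none. By Lemma 2(b), that attempt converges to $[\tilde x]$.

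**Proof of part 3.** Let $\mathcal C$ contain all pairs, and take $R>\|x^*-x^\circ\|_\infty+r+2$. If $x_{i\ell}-x^\circ_{i\ell}>\max\{D(z),r\}$, then $x_{i\ell}-z_{j\ell}>x^\circ_{i\ell}-x^\circ_{j\ell}$ for every neighbor $j$. Separability, strong convexity and (3) give
$$h_{i\ell}(x,z)\ge\phi_{i\ell}(x^\circ)+\lambda n_{i\ell}(x^\circ)+\mu r\ge\mu r.$$
The opposite side is symmetric, so (9) holds.

Deliver fresh messages until the time is large and $\|x^k-x^*\|_\infty\le1$. Then apply Lemma 2, restarting after an exit as in part 2. ∎

## Appendix C. Proof of Theorem 3

Here $c$ and $C$ depend only on the quantities listed in the theorem. Put $T=2\lceil\sigma^2/\lambda^2\rceil$, so that $c\sigma\le\lambda\sqrt T\le C\sigma$.

If $\tau>T/2$, the upper bound follows from (8), and the lower bound follows from the case $\tau=T/2$. Assume therefore that $\tau\le T/2$. We show that the worst limiting distance is of order $(\lambda/\mu)\sqrt{\tau/T}$.

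**Step 1.** We compare the iterates with a Gaussian random walk. Fix $R\le C\lambda/\mu$ and a large multiple $K$ of $T$. Define a *truncated process* by projecting $\nabla f(x^k)-\nabla f(x^*)$ onto the ball of radius $LR$ in all updates from time $K$ onward. It coincides with the true process on the event
$$E_K=\{\|e^k\|\le R\text{ for all }k\ge K\}.$$
By (5), its increments are $-\alpha_k(h^k+\xi^k)$, where $h^k$ is determined by the history and $\|h^k\|\le C\lambda$.

Divide time into blocks starting at $k_m=K+mT$. In block $m$, the step sizes lie in $[a_m/2,a_m]$, where $a_m=\alpha_{k_m}$. Given the history up to $k_m$, let $P$ be the law of the truncated process on the block. Let $Q$ be its law when $h^k$ is replaced by zero.

The Gaussian likelihood ratio formula, applied one step at a time, bounds both $\mathbb E_Q(dP/dQ)^2$ and $\mathbb E_P(dQ/dP)^2$ by $\exp(CT\lambda^2/\sigma^2)\le C$. By Cauchy–Schwarz, for every $X\ge0$ and every event $G$,
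$$\mathbb E_PX\le C(\mathbb E_QX^2)^{1/2},\qquad P(G)\ge c\,Q(G)^2. \tag{13}$$

**Step 2.** We count the rounds in which a delay can change a sign. Call round $k$ *exposed* if, for some neighbors $i,j$ and some $\ell$, the value $x_{i\ell}^k$ lies in the convex hull of $\{x_{j\ell}^t:k-\tau\le t\le k\}$. In every other round, $q^k=0$. Let $N_m$ count the exposed rounds in block $m$.

Take times $s<k$ in the block, with $k-s\ge\tau$, and condition on the history up to $s$. Under $Q$, the hull has mean length at most $Ca_m\sigma\sqrt\tau$. The variable $x_{i\ell}^k$ is independent of the hull and has density at most $C/(a_m\sigma\sqrt{k-s})$. Hence
$$Q(k\text{ is exposed}\mid\text{history up to }s)\le C\sqrt{\tau/(k-s)}.$$
This bound is trivial when $0<k-s<\tau$.

Summing over $k$, the conditional expected number of exposed rounds after any given time in the block is at most $C\sqrt{\tau T}$. Expanding $N_m^2$ and then using (13), we obtain
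$$\mathbb E_QN_m^2\le C\tau T,\qquad \mathbb E_PN_m\le C\sqrt{\tau T}. \tag{14}$$

**Step 3.** We prove the upper bound. Let $R$ be twice the right-hand side of (8). Almost surely, $E_K$ holds for some $K$.

On $E_K$, sum (7) over a block, and put $V_m=\|e^{k_m}\|^2$. Replacing $\alpha_k$ and $\|e^k\|$ by their values at $k_m$ causes errors that are almost surely summable, by (6). The series $\sum_m a_m(N_m-\mathbb E_PN_m)$ also converges almost surely. Thus (14) gives
$$V_{m+1}\le V_m+a_mT\big(-2\mu V_m+C\lambda\sqrt{\tau/T}\sqrt{V_m}\big)+\varepsilon_m',$$
with $\sum_m\varepsilon_m'$ convergent. Lemma 1 yields $\limsup_k\|e^k\|\le C(\lambda/\mu)\sqrt{\tau/T}$.

**Step 4.** We construct the scheduler for the lower bound. From now on, take $R\le\lambda/(4L)$. Let $y^k\in\mathbb R^n$ collect the first coordinates of the models.

At time $k$ in block $m$, deliver the iterate of $j$ with the largest first coordinate among the times $\max\{k-\tau,k_m\},\dots,k$. Choose the latest one in case of a tie. This rule is defined on the blocks starting at all multiples of $T$, so it does not depend on $K$.

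Each first-coordinate sign is then at most its fresh value, and the fresh signs sum to zero over the network. So the sum of these signs is never positive. It is at most $-1$ whenever some neighbors $i,j$ satisfy $k-\tau\ge k_m$ and
$$y_j^k<y_i^k<y_j^{k-\tau}. \tag{15}$$
Let $N_m'\le N_m$ count such rounds.

Call the block *near* if some edge satisfies $|y_i^{k_m}-y_j^{k_m}|\le Ma_m\sigma\sqrt T$. The constant $M$ is fixed in Step 5. Consider such an edge and a time $k$ in the second half of the block. With $Q$-probability at least $c$,
$$|y_j^{k-\tau}-y_j^{k_m}|\le a_m\sigma\sqrt T,\qquad a_m\sigma\sqrt\tau\le y_j^{k-\tau}-y_j^k\le2a_m\sigma\sqrt\tau.$$
On the resulting interval $(y_j^k,y_j^{k-\tau})$, the independent Gaussian variable $y_i^k$ has density at least $c/(a_m\sigma\sqrt T)$. Hence (15) has $Q$-probability at least $c\sqrt{\tau/T}$, and $\mathbb E_QN_m'\ge c\sqrt{\tau T}$.

By (14) and the Paley–Zygmund inequality, $Q(N_m'\ge c\sqrt{\tau T})\ge c$. Then (13) gives
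$$\mathbb E_PN_m'\ge c\sqrt{\tau T}\quad\text{in every near block}. \tag{16}$$

**Step 5.** We show that near blocks are frequent. Put $g_i=\partial_1f_i(\tilde x^*)$ and
$$\Phi(y)=\langle g,y\rangle+\lambda\|A^\top y\|_1.$$
Since $\lambda/2\ge\lambda_0$, condition (5) at the penalty $\lambda/2$ shows that $\Phi\ge0$, $\sum_i g_i=0$ and $|g_i|\le\lambda d_i/2$. The function $\Phi$ is $C\lambda$-Lipschitz.

Let $Z_m=\max_{k_m\le k\le k_{m+1}}\|y^k-y^{k_m}\|_\infty$ and $I_m=\Phi(y^{k_{m+1}})-\Phi(y^{k_m})$. Under $P$, their $L^2$ norms are at most $Ca_m\lambda T$ and $Ca_m\lambda^2T$, respectively.

Suppose that the block is not near. Then $\Phi$ has a gradient $w$ at $y^{k_m}$. At an agent $i$ with the largest $y_i^{k_m}$, we have $w_i=g_i+\lambda d_i\ge\lambda/2$. Thus $\|w\|\ge\lambda/2$.

The event $G=\{Z_m\le Ma_m\sigma\sqrt T/2\}$ has probability at least $1-C/M^2$. On $G$, all first-coordinate signs, stale or fresh, keep their initial values. Since $\|w\|(\|w\|-LR)\ge\lambda^2/8$, on $G$ we have
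$$I_m\le-\frac{a_m\lambda^2T}{16}-\sum_{k=k_m}^{k_{m+1}-1}\alpha_k\sum_i w_i\xi_{i1}^k.$$
The noise term has mean zero, and both sides have $L^2$ norm at most $Ca_m\lambda^2T$. Cauchy–Schwarz on the complement of $G$ gives $\mathbb E_PI_m\le-a_m\lambda^2T(1/16-C/M)$, with $C$ independent of $M$.

Fix $M$ so that this is at most $-a_m\lambda^2T/32$. In near blocks, we simply use $\mathbb E_PI_m\le Ca_m\lambda^2T$. Now $\Phi\ge0$, and $\sum_m(I_m-\mathbb E_PI_m)$ converges almost surely. Consequently, almost surely as $J\to\infty$,
$$\sum_{m\le J}a_m\mathbf 1\{\text{block }m\text{ is near}\}\ge c\sum_{m\le J}a_m-O(1). \tag{17}$$

**Step 6.** Sum the first-coordinate updates of the truncated process over all agents. By (16), (17) and martingale convergence,
$$\sum_i y_i^{k_{J+1}}\ge\big(c\lambda\sqrt{\tau T}-\sqrt n\,LRT\big)\sum_{m\le J}a_m-O(1).$$
Choose $R=c'\lambda\sqrt{\tau/T}/L$, with $c'\le1/4$ small enough. The right-hand side then tends to infinity almost surely.

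On $E_K$, however, the truncated process is bounded. Hence $E_K$ has probability zero for every large $K$, and the true process satisfies $\limsup_k\|e^k\|\ge R$ almost surely. ∎

## Appendix D. Proof of Theorem 4

Fix an agent $i$, and put $\gamma=f_i'(b)+\bar\xi$ and $\Lambda=\lambda d_i$. The hypothesis says that $\tau(\Lambda-\gamma)>\Lambda+\gamma$. In particular, $\gamma<\Lambda$.

The map $x\mapsto x-\alpha_tf_i'(x)$ is strictly increasing. Hence $x_i^t>b$ implies
$$x_i^{t+1}>b-\alpha_t(\Lambda+\gamma).$$
If instead $x_i^k\le b$, every delivered value exceeds $x_i^k$. Then $x_i^{k+1}\ge x_i^k+\alpha_k(\Lambda-\gamma)$.

Suppose that $x_i^t>b$ and that the next $\tau$ iterates are at most $b$. Combining the two inequalities gives
$$x_i^{t+\tau+1}>b-\alpha_t(\Lambda+\gamma)+\tau\alpha_{t+\tau}(\Lambda-\gamma).$$
Since $\alpha_t/\alpha_{t+\tau}\le1+\tau\underline\alpha/\overline\alpha$, the right-hand side is at least $b$ when $\underline\alpha$ is small enough.

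Thus at most $\tau$ consecutive iterates fail to exceed $b$, which bounds the delays. Each such excursion has depth $O(\alpha_t)$, so $\liminf_kx_i^k\ge b$. ∎

## Appendix E. Proof of Theorem 5

Put $\omega_k=(\tau_k+1)/(k+1)\le1$, and let $\Delta$ denote the first term on the right-hand side of (4).

**Step 1.** We bound the imbalance of the ledgers. For a regular edge with $i<j$, put $b_{ij}^k=S_{ij}^k+S_{ji}^k$. We claim that
$$\|b_{ij}^{k+1}\|_\infty\le\tau_k+1. \tag{18}$$
Consider one coordinate $b$ of $b_{ij}^k$. It is an integer, and by induction $|b|\le\tau_k+1$. Agent $j$ observes it with error at most $\tau_k$.

If $b=\tau_k+1$, agent $j$ adds $-1$ to it. If $b=\tau_k$, agent $j$ adds at most $0$. Otherwise, $b\le\tau_k-1$ and agent $j$ adds at most $1$. Agent $i$ adds at most $1$ in each case, so the new value is at most $\tau_k+1$. The lower bound is symmetric, which proves (18).

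**Step 2.** We absorb the imbalance into an auxiliary sequence. Let $s^k$ collect the vectors $s_{ij}^k$ over regular edges with $i<j$. Define
$$u_i^k=\sum_{j\in\mathcal B_i}s_{ij}^k,\qquad \beta_j^k=\sum_{i\in\mathcal R_j,\ i<j}b_{ij}^k,\qquad G^k=\nabla f(x^k)+\xi^k+\lambda As^k+\lambda u^k.$$
Since $s_{ji}^k=-s_{ij}^k+b_{ij}^{k+1}-b_{ij}^k$, the update reads
$$e^{k+1}=e^k-\alpha_kG^k-\lambda\alpha_k(\beta^{k+1}-\beta^k).$$
Thus $y^k=e^k+\lambda\alpha_k\beta^k$ satisfies
$$y^{k+1}=y^k-\alpha_kG^k-\lambda(\alpha_k-\alpha_{k+1})\beta^{k+1}.$$
By (18), the last term has norm at most $C\alpha_k\omega_k$, and $\|y^k-e^k\|\le C\omega_k$. By (6), $\mathbb E\|G^k\|^2\le C$. Hence
$$\big|\mathbb E\|y^k\|^2-\mathbb E\|e^k\|^2\big|\le C\omega_k, \tag{19}$$
$$\mathbb E\|y^{k+1}\|^2\le\mathbb E\|y^k\|^2-2\alpha_k\mathbb E\langle G^k,e^k\rangle+C\alpha_k\omega_k. \tag{20}$$

**Step 3.** We show that the stale signs are approximate subgradients. Put $\chi_k=\|A^\top x^k\|_1-\langle s^k,A^\top x^k\rangle$. By the triangle inequality,
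$$\chi_k\le2\sum_{(i,j)\in\mathcal E_R,\ i<j}\big\|x_j^k-x_j^{t_{ij}(k)}\big\|_1\le C\sum_{t=k-\tau_k}^{k-1}\|x^{t+1}-x^t\|.$$
If $\tau_k\le k/2$, then (6) gives $\mathbb E\chi_k\le C\omega_k$. Otherwise $\omega_k\ge1/2$, and the same bound follows from $\chi_k\le2\|A^\top x^k\|_1$.

By (5), $\langle s^k-s^*,A^\top e^k\rangle\ge-\chi_k$. Also, $\lambda^2\|u^k\|^2\le\mu^2\Delta$. Strong convexity now gives
$$\mathbb E\langle G^k,e^k\rangle\ge\mathbb E\big[\mu\|e^k\|^2-\lambda\|u^k\|\,\|e^k\|-\lambda\chi_k\big]\ge\frac\mu2\big(\mathbb E\|e^k\|^2-\Delta\big)-C\omega_k. \tag{21}$$

**Step 4.** By (19)–(21), the sequence $W_k=\mathbb E\|y^k\|^2-\Delta$ satisfies
$$W_{k+1}\le(1-\mu\alpha_k)W_k+C\,\frac{\tau_k+1}{(k+1)^2}.$$
Fix a horizon $K$, and bound $\tau_k$ by $\tau_K$ for $k\le K$. From some fixed time onward, $\alpha_k=\overline\alpha/(k+1)$. Choose $C'\ge C/(\mu\overline\alpha-1)$ large enough to cover the finitely many indices up to that time.

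Induction then gives $W_k\le C'(\tau_K+1)/(k+1)$ for all $k\le K$. Taking $k=K$ and using (19) proves (4). ∎
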